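# Two Periods of Memory Suffice for Learning in Supermodular Games

Claude

*Autonomous unpublished manuscript*

In Sanchirico's probabilistic model of learning, the "size" of a game is the number of periods players must remember for play to reach a minimal inclusive set. This paper shows that every finite supermodular game has size at most two, whatever the number of players, the number of actions, or the dimension of the action lattices. Players who best respond to randomly weighted averages of the last two periods converge to a pure equilibrium in all generic supermodular games if and only if the weights have full support. Young's adaptive play converges in generic supermodular games when samples are large and omit even one remembered period. In contrast, size is unbounded in ordinal supermodular games and in games with identical interests.

KEYWORDS: Learning in Games, Strategic Complementarities, Bounded Memory, Curb Sets

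Games with strategic complementarities are usually counted among the easy cases for learning. The reputation rests on two kinds of result. Milgrom and Roberts (1990) confine adaptive behavior, in the long run, between the least and greatest equilibria, which settles the matter when these coincide. With several equilibria, convergence theorems for best responses from arbitrary initial conditions typically require scalar actions. Neither kind of result says whether firms that each choose several complementary activities will settle on one of several equilibria.

Sanchirico (1996) offers a way to ask. In his model, as in that of Hurkens (1995), any best response to a belief supported on recent play may occur. Play converges to a *minimal inclusive set*, a minimal product set containing all best responses to beliefs on itself, provided that memory is at least a number he calls the *size* of the game. His general bound on size is the number of action profiles. He also shows that minimal inclusive sets are generically single equilibria in potential games and in "restrictable" ordinal supermodular games, those whose inclusive sets are themselves lattices. How much memory do games with complementarities or potentials actually require?

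GAME 1 shows the difficulty. Each player may undertake either, both, or neither of two activities, and actions are ordered by inclusion.

| | Neither | Heads | Tails | Both |
|---|---|---|---|---|
| **Neither** | 0, 0 | 0, −4 | 0, −4 | 0, −7 |
| **Heads** | −4, 0 | 2, −2 | −2, 2 | 4, 1 |
| **Tails** | −4, 0 | −2, 2 | 2, −2 | 4, 1 |
| **Both** | −7, 0 | 1, 4 | 1, 4 | 9, 9 |

*Figure 1: Game 1*

The game is supermodular, yet its central block is Matching Pennies, and best responses to pure actions never leave that block. Nor is the game restrictable: {Heads, Tails, Both}² is inclusive but is not a lattice. Still, a player who remembers one play of Heads and one of Tails may hedge by choosing Both. With two periods of memory, play can run (Heads, Heads), (Heads, Tails), (Both, Tails), (Tails, Both), (Both, Both).

This escape looks special. In a larger game a cycle may contain many incomparable actions, and hedging between two of them may lead only to another cycle. Responding to a mixed equilibrium would start a monotone path, in the spirit of Echenique and Edlin (2004), but it would require remembering the whole support of that equilibrium.

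The main result, THEOREM 1, is that two periods always suffice. To see why, consider a stretch of $N+1$ periods in which players respond to the latest profile, except in one period, when they hedge between the latest two. If the hedge puts all its weight on the older profile, that period is wasted and the stretch amounts to $N$ Cournot steps. If it puts all its weight on the newer, the stretch amounts to $N+1$ steps. Start on a cycle whose length divides $N$, and shift the weight gradually. The shift can be divided into stages, in each of which all responses move in the same direction. Repeating the stretch then leads monotonically to a new closed path. At the end, play is on a Cournot cycle whose length divides $N+1$. For suitable $N$, such a cycle must be an equilibrium.

The closest earlier result on reaching equilibrium is that of Kukushkin, Takahashi and Yamamori (2005). Extending Friedman and Mezzetti (2001), they connect every profile to an equilibrium by *better* responses, and by *best* responses when all players but one have scalar actions. GAME 1 shows why some such restriction is needed. Actions are also scalar in the results on complementarities of Benaïm and Faure (2012), Ghosh (2026) and Neary (2026). Hart and Mas-Colell (2006) reach pure equilibria in general games with two periods of recall, but their players search over all actions, including dominated ones. Kets and Voorneveld (2007) obtain a two-period bound for a related best response process in the minority game.

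The method also applies to adaptive play. Young (1993) proves convergence when the game is weakly acyclic, which GAME 1 is not, and the sample is a small fraction of memory. Young (1998) obtains minimal inclusive sets in generic games, again with a small fraction. Holdahl and van den Nouweland (2024) show that any incomplete sample suffices in 2×2 coordination games. THEOREM 3 extends their conclusion to generic supermodular games, for all sample sizes when actions are scalar and for all large ones otherwise.

Section 1 gives definitions and Section 2 two intermediate results. Section 3 contains the main theorem and the convergence results. Section 4 shows that no constant bound holds in two neighboring classes of games, and Section 5 concludes. Two constructions are left to appendices.

## 1. FRAMEWORK AND DEFINITIONS

Fix a finite game $G=(A_1,\dots,A_n;\pi_1,\dots,\pi_n)$ with profile set $A$. Let $b_i(\psi)$ be the set of $i$'s best responses to the belief $\psi\in\Delta(A_{-i})$. An opponent profile is identified with the belief concentrated on it. For $E\subseteq A$, with projections $E_{-i}$, put

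$$\beta(E)=\prod_{i}\ \bigcup_{\psi\in\Delta(E_{-i})}b_i(\psi).$$

A nonempty product set $I$ is *inclusive*, or curb (Basu and Weibull (1991)), if $\beta(I)\subseteq I$. Nonempty intersections of inclusive sets are inclusive, so distinct minimal inclusive sets are disjoint.

DEFINITION 1: A *$\rho$-chain* is a finite sequence of profiles in which each term after the first belongs to $\beta(E)$, where $E$ consists of the preceding $\rho$ terms (or all preceding terms, if there are fewer). The *size* $s(G)$ is the least $\rho\ge1$ such that from every profile some $\rho$-chain leads into a minimal inclusive set.

Chains can be concatenated, and a chain starting in an inclusive set stays there. Sanchirico defines size through escape from "plateaus," which is equivalent. If $I(a)$ is the smallest inclusive set containing $a$, a chain from $a$ leaves its plateau exactly when it reaches some $a'$ with $I(a')\subsetneq I(a)$. Successive escapes end in a minimal inclusive set.

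DEFINITION 2: $G$ is *supermodular* if each $A_i$ is a lattice and:

(i) $\pi_i(x\vee y,a_{-i})+\pi_i(x\wedge y,a_{-i})\ge\pi_i(x,a_{-i})+\pi_i(y,a_{-i})$ for all $x,y,a_{-i}$;

(ii) $\pi_i(x,a_{-i})-\pi_i(y,a_{-i})$ is increasing in $a_{-i}$ whenever $x\ge y$.

"Increasing" is meant weakly, and products carry the product order. Payoffs are *strictly supermodular in own action* if (i) is strict for incomparable $x,y$. In that case all best responses to a given belief are comparable.

I use the following theorem of Topkis (1978). Let $u(x,z)$ be supermodular in $x$ on a finite lattice, with increasing differences in $x$ and a partially ordered parameter $z$. Then $u(\cdot,z)$ has a greatest and a least maximizer, and both are increasing in $z$. In particular, the maps

$$F(a)=\big(\max b_i(a_{-i})\big)_i,\qquad \underline F(a)=\big(\min b_i(a_{-i})\big)_i$$

are increasing. Their fixed points are pure equilibria.

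## 2. TWO INTERMEDIATE RESULTS

### 2.1 Linked Maps and Fixed Points

Let $X$ be a finite partially ordered set, and let $S$ be a family of increasing maps $X\to X$ that is closed under composition. Call $f,g\in S$ *linked* if there are $f=f_0,f_1,\dots,f_K=g$ in $S$ such that, for each $r$, either $f_{r-1}\le f_r$ everywhere or $f_{r-1}\ge f_r$ everywhere.

Such sequences are the homotopies of finite spaces (Stong (1966)), and it is a standard device of order theory that they pass along fixed points (see Rival (1976)). Here the device is applied to consecutive powers of a single map.

LEMMA 1: *Let $T\in S$, and suppose $T^q$ and $T^{q+1}$ are linked for some $q\ge1$. Then for every $x\in X$ there is $f\in S$ such that $f(x)$ is a fixed point of $T$.*

*Proof:* Let $N>q$ be a multiple of $|X|!$. Composing each map in the link with $T^{N-q}$ gives a link $f_0,\dots,f_K$ from $T^N$ to $T^{N+1}$. The point $x_0=T^N(x)$ lies on a cycle of $T$. The length of every cycle divides $N$, so $f_0(x_0)=x_0$.

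Suppose $f_{r-1}(x_{r-1})=x_{r-1}$. Then $f_r(x_{r-1})$ is comparable with $x_{r-1}$. Because $f_r$ is increasing, its iterates from $x_{r-1}$ form a monotone sequence, which ends at a fixed point $x_r$ of $f_r$.

By induction we reach a point $x_K=f(x)$, with $f\in S$, such that $T^{N+1}(x_K)=x_K$. It lies on a cycle of $T$ whose length divides both $N+1$ and $N$. Hence $T(x_K)=x_K$. ■

### 2.2 Hedging Between Two Periods

The next lemma finds the required link by varying a belief continuously, an idea reminiscent of Harsanyi's (1975) tracing procedure. There is, however, no fixed prior to remember. Both ends of the belief move with play.

LEMMA 2: *In a supermodular game, from every profile some 2-chain leads to a fixed point of $F$, and some 2-chain leads to a fixed point of $\underline F$.*

*Proof:* Let $S$ consist of the increasing maps $f:A\to A$ such that, for every $a$, a 2-chain leads from $a$ to $f(a)$. This family contains $F$ and is closed under composition. For $\lambda\in[0,1]$ define

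$$M_\lambda(a)_i=\max b_i\big((1-\lambda)\,a_{-i}+\lambda\,F(a)_{-i}\big).$$

Here player $i$ chooses $x\in A_i$ to maximize

$$(1-\lambda)\,\pi_i(x,a_{-i})+\lambda\,\pi_i\big(x,F(a)_{-i}\big).\tag{1}$$

This is supermodular in $x$ and, since $F$ is increasing, has increasing differences in $(x,a)$. So $M_\lambda$ is well defined and increasing. The sequence $a,F(a),M_\lambda(a)$ is a 2-chain, and therefore $M_\lambda\in S$. Note that $M_0=F$ and $M_1=F^2$.

For each player, profile $a$, and pair of actions, the difference between the two values of (1) is affine in $\lambda$. Let $0=\lambda_0<\dots<\lambda_L=1$ include all zeros in $[0,1]$ of those differences that do not vanish identically. On each interval $(\lambda_{r-1},\lambda_r)$, every set of maximizers of (1) is constant. By continuity it is contained in the corresponding set at either endpoint. Thus, for $\mu$ in that interval,

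$$M_{\lambda_{r-1}}\ \ge\ M_\mu\ \le\ M_{\lambda_r}.$$

Hence $F$ and $F^2$ are linked, and LEMMA 1 applies. Reversing all the orders preserves supermodularity and gives the claim for $\underline F$. ■

REMARK 1: Correlated beliefs are inessential. If $i$ uses the product over $j\ne i$ of the mixtures $(1-\lambda)a_j+\lambda F(a)_j$, the payoff differences become polynomials in $\lambda$ and the same proof applies.

## 3. SIZE AND CONVERGENCE

The main theorem requires neither genericity nor restrictability.

THEOREM 1 [Two Periods Suffice]: *Every finite supermodular game has size at most two. Each of its minimal inclusive sets has a greatest and a least element, and both are pure equilibria. If all pure equilibria are strict, every minimal inclusive set is a singleton.*

*Proof:* First, if $F(e)=e$, then $\{a:a\le e\}$ is inclusive. Indeed, let $\psi$ be supported on opponent profiles below $e_{-i}$. Topkis's theorem, applied to the two parameter values $\psi$ and $e_{-i}$, gives $\max b_i(\psi)\le e_i$. Likewise, if $\underline F(e')=e'$, then $\{a:a\ge e'\}$ is inclusive.

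Fix a profile $a$. By finiteness, a 2-chain leads from $a$ into a set $R$ that no 2-chain leaves and whose members all lead to one another by 2-chains. Any inclusive set that meets $R$ contains $R$.

By LEMMA 2, $R$ contains profiles $e=F(e)$ and $e'=\underline F(e')$. The order interval $[e',e]$ therefore contains $R$ and is inclusive. Let $J$ be a minimal inclusive subset of $[e',e]$. By LEMMA 2 again, $J$ contains some $z=F(z)$. The inclusive set of profiles below $z$ contains $e'$, hence all of $R$, hence $e$. Since $z\le e$, we have $z=e$. Thus $J$ meets $R$, and so $R\subseteq J$. This proves $s(G)\le2$.

The set $J$ has greatest element $e$ and least element $e'$. If $a$ was chosen in a given minimal inclusive set, that set contains $R$ and therefore equals $J$. Finally, if $e$ is strict, then $\{e\}$ is inclusive and $J=\{e\}$. ■

GAME 1 has size exactly two, so the bound is sharp.

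In Sanchirico's model, ASSUMPTION 2($\rho$) provides an $\varepsilon>0$ such that, after any history of positive probability, every profile in $\beta$ of the last $\rho$ profiles has conditional probability at least $\varepsilon$. His ASSUMPTION 0 (common knowledge of rationality) and ASSUMPTION 1($\Gamma$) (summable feedback for the sets in a family $\Gamma$) matter here only through his Theorem 1. It states that, under the three assumptions, play that visits an inclusive set $I\in\Gamma$ infinitely often almost surely stays in $I$ from some date on.

COROLLARY 1: *Let $G$ be supermodular with all pure equilibria strict. Suppose ASSUMPTIONS 0, 1($\Gamma$) and 2(2) hold, where $\Gamma$ contains $\{e\}$ for each pure equilibrium $e$. Then almost surely play is eventually constant at a pure equilibrium.*

*Proof:* By LEMMA 2 there is an $L$ such that, after any history, a pure equilibrium is played within $L$ periods with probability at least $\varepsilon^L$. So almost surely some pure equilibrium is played infinitely often. Apply the theorem just quoted. ■

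### 3.1 Random Weights

The simplest process with two periods of memory needs no separate feedback assumption. Fix a probability measure $\nu$ on $[0,1]$. In the *$\nu$-process*, the profiles $a^1,a^2$ are arbitrary. At each later date $t$, every player independently draws a fresh $\lambda$ from $\nu$ and best responds to $(1-\lambda)a^{t-2}_{-i}+\lambda a^{t-1}_{-i}$. Ties are broken arbitrarily.

Call a game *regular* if, for each player, (i) distinct actions earn distinct payoffs against each opponent profile, and (ii) the payoff pairs of three distinct actions against two distinct opponent profiles are never collinear. Regularity fails only on the zero set of a nonzero polynomial in the payoffs.

THEOREM 2 [Full Support]: *The following are equivalent.*

*(1) The support of $\nu$ is $[0,1]$.*

*(2) In every regular supermodular game, from every initial history, the $\nu$-process is almost surely eventually constant at a pure equilibrium.*

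*Proof that (1) implies (2):* In a regular game, at most two actions are best responses to a mixture of two opponent profiles. If two are, the weight is interior and their payoff difference changes sign there. So any best response to some mixture of two profiles is the unique best response on an interval of weights of positive length. That interval has positive $\nu$-measure.

Each step of a 2-chain starting at the current profile therefore has probability bounded away from zero. By LEMMA 2 there are $L$ and $p>0$ such that, after any history, a pure equilibrium is played twice in succession within $L$ periods with probability at least $p$. That equilibrium is strict, so it is then played forever. ■

The converse is proved in Section 6. It shows that no interval of weights can be left out, however short.

### 3.2 Adaptive Play

In *adaptive play* with memory $m$ and sample size $k$, each player independently samples $k$ of the last $m$ periods and best responds to the empirical distribution of opponent profiles in her sample. Every sample and every best response has positive probability, and the last $m$ profiles form a time-homogeneous Markov chain.

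THEOREM 3 [One Omitted Period Suffices]: *Let $G$ be supermodular, with payoffs strictly supermodular in own action and all pure equilibria strict. There is a $k_0$ such that, whenever $m>k\ge k_0$, adaptive play is almost surely eventually constant at a pure equilibrium. If every $A_i$ is totally ordered, one may take $k_0=1$.*

*Proof:* Two incomparable actions are best responses on disjoint compact sets of beliefs. So there is $\delta>0$ such that best responses to beliefs within total variation distance $\delta$ of each other are always comparable. Take $k_0\ge1/\delta$. With totally ordered actions, $\delta=1$ will do.

Let $X=A^k$. Let $S$ consist of the increasing maps $f:X\to X$ such that, from every state ending in $x$, the process reaches a state ending in $f(x)$ with positive probability. This family is closed under composition. It contains the map $T$ that drops the first profile of $x$ and appends the profile of greatest best responses to the empirical distribution of $x$. (This map is increasing by Topkis's theorem.)

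Given $x=(a^1,\dots,a^k)$, let $a^{k+1}$ be the profile that $T$ appends. For $t=k+2,\dots,2k+1$, put $W_t=\{t-k-1,\dots,t-1\}$. Continue the sequence in three ways, with each player choosing at date $t$:

(a) her greatest best response to the sample $W_t\setminus\{t-k-1\}$;

(b) her greatest best response to the sample $W_t\setminus\{k+1\}$;

(c) the join of her greatest best responses to all $k$-element subsets of $W_t$.

Under (a) the last $k$ profiles are $T^{k+1}(x)$. Under (b) period $k+1$ is ignored throughout, so they are $T^k(x)$. Under (c) call them $U(x)$.

The samples in (c) are available because $m>k$. Any two of them yield beliefs within $1/k$ of each other, so the responses being joined are pairwise comparable. The join is therefore one of them, and has positive probability. Rule (c) is also increasing in past play. Hence $U\in S$.

By induction on $t$, sequence (c) lies above both (a) and (b). Thus $T^k\le U\ge T^{k+1}$. By LEMMA 1, from every state the process can reach one that ends in a fixed point of $T$. Such a point has the form $(e,\dots,e)$ with $F(e)=e$. If players sample the latest $k$ periods for $m-k$ more dates, $e$ fills the memory. That state is absorbing because $e$ is strict. The conclusion follows since the Markov chain is finite. ■

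REMARK 2: The conditions on sampling and on strict supermodularity cannot be dropped. If $m=k$ is odd, players of the symmetric 2×2 pure coordination game who have always miscoordinated continue to do so. Next, in GAME 1 the action Both pays the sum of the two activities' payoffs plus a bonus of 1. Replace that bonus by $\eta\ge0$. If $k$ is odd and $\eta<2/k$, adaptive play never leaves the Matching Pennies block, whatever $m$ is. So $k_0$ must depend on the game, and for $\eta=0$ no $k_0$ exists.

## 4. SIZE IN OTHER SPECIAL CLASSES OF GAMES

A game is *ordinal supermodular* (Milgrom and Shannon (1994)) if the conditions of DEFINITION 2 are weakened to the following implications, each required both with weak and with strict payoff inequalities:

$$\pi_i(x,a_{-i})\ge\pi_i(x\wedge y,a_{-i})\ \Rightarrow\ \pi_i(x\vee y,a_{-i})\ge\pi_i(y,a_{-i}),\tag{2}$$

$$\pi_i(x,a_{-i})\ge\pi_i(y,a_{-i})\ \Rightarrow\ \pi_i(x,a'_{-i})\ge\pi_i(y,a'_{-i})\quad\text{for }x>y,\ a'_{-i}>a_{-i}.\tag{3}$$

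It is *restrictable* if each factor of each inclusive set is a lattice in the induced order. These ordinal conditions need not survive the averaging in (1), and THEOREM 1 fails for them.

THEOREM 4 [Ordinal Complementarities]: *Among two-player ordinal supermodular games whose pure equilibria are all strict, there are (1) restrictable games of arbitrarily large size, and (2) games with an inclusive set that contains no pure equilibrium.*

*Proof:* Fix $k\ge2$ and $c\in(0,1)$. Each player's lattice consists of a bottom $\bot$, a top $\top$, and $k$ incomparable middle actions indexed by $\mathbb Z_k$. Against $\top$, the top pays 1, the middle actions 0, and the bottom $-1$. Against $\bot$ these payoffs are negated. Against middle action $j$, the top and bottom each pay $c$, one middle action pays 1, and the others pay 0. The action paying 1 is $j+1$ for player 1 and $j$ for player 2.

In (3), either $a_{-i}=\bot$ and the premise fails, or $a'_{-i}=\top$ and the conclusion is strict. In (2), only distinct middle actions $x,y$ need checking. Against $\bot$ the premise fails, and against $\top$ the conclusion is strict. Against a middle action the premise forces $x$ to pay 1, so $y$ pays $0<c$. Thus the game is ordinal supermodular. Its only pure equilibria are $(\top,\top)$ and $(\bot,\bot)$, both strict.

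For part (1), take $1/k<c<1/(k-1)$. An inclusive set with a middle action in either factor contains all middle actions in both. It then contains $\top$ and $\bot$, the best responses to the uniform belief on middle actions, and so equals $A$. All other inclusive sets have factors within $\{\bot,\top\}$. Hence the game is restrictable, and no pair of middle actions lies in a minimal inclusive set. A belief on at most $k-1$ middle actions gives one of them probability greater than $c$, so all its best responses are middle actions. Therefore $s(G)\ge k$.

For part (2), take $c<1/k$. Then $\mathbb Z_k\times\mathbb Z_k$ is inclusive. ■

Potential games might seem a safer case, since every unilateral improvement is progress. But a player in this model can wait for others to move only while some remembered profile justifies her action.

THEOREM 5 [Identical Interests]: *For every $\rho\ge1$ there is a game with identical payoff functions, $16^\rho+1$ players, $4\rho+1$ actions per player, and all pure equilibria strict, whose size exceeds $\rho$.*

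The proof is in Section 7.

REMARK 3: The number of players must grow, by a familiar round-robin argument. In an ordinal potential game, let everyone best respond once. Then let the players take turns best responding to the latest profile, each changing action only for a strict gain. Every action played is a best response to a profile at most $n$ periods old, and each change made in turn raises the potential. So the size is at most $n$ if pure equilibria are strict.

## 5. CONCLUSION

Supermodularity reduces the memory needed for learning to two periods. Neither its ordinal counterpart nor a common payoff function yields any constant bound.

Two questions remain open. The worst-case size of $n$-player potential games with strict equilibria lies between a constant multiple of $\log n$ and $n$, and I have not determined its order. Also, the proofs give no useful estimate of the expected time to equilibrium. It would be of interest to know how much longer memory can shorten that time.

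## 6. APPENDIX: PROOF OF THEOREM 2, NECESSITY

Suppose the support of $\nu$ is not $[0,1]$. Being closed, it omits some $\gamma\in(0,1)$. Two players choose subsets $X$ and $Y$ of $\mathbb Z_3$, ordered by inclusion. Put

$$c_0=\gamma(1-\gamma),\qquad c_1=-\gamma^2,\qquad c_2=-(1-\gamma)^2,$$

$$u(X,Y)=\sum_{h\in X}\Big(-1+\sum_{j\in Y}(1+c_{h-j})\Big),$$

and let $\pi_1=u(X,Y+1)$ and $\pi_2=u(Y,X)$. Payoffs are additive in own action and each $1+c_h$ is positive, so the game is supermodular.

*Step 1: Best responses.* Against $\{j\}$, the unique maximizer of $u$ is $\{j\}$. Against the belief $(1-\lambda)\{j\}+\lambda\{j+1\}$, the elements $j$, $j+1$ and $j+2$ contribute respectively

$$(1-\gamma)(\gamma-\lambda),\qquad \gamma(\lambda-\gamma),\qquad (1-\lambda)c_2+\lambda c_1<0.$$

So for $\lambda$ in the support of $\nu$, the maximizer is unique and is $\{j\}$ or $\{j+1\}$.

*Step 2: Regularity.* The beliefs in Step 1 form a compact set, so the unique best responses to them survive small changes in payoffs. Adding a small positive multiple of $(|X|+|Y|)^2$ to both payoffs makes every nontrivial inequality in DEFINITION 2 strict. A further small perturbation makes the game regular while keeping it supermodular.

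*Step 3: The trap.* Represent the players' singleton actions by integers $x^t,y^t$, read modulo 3. Start with $x^1=x^2=y^1=y^2=0$. Suppose that

$$y^{t-1}\le y^t\le x^{t-1}\le x^t\le y^{t-1}+1,\tag{4}$$

as holds at $t=2$. Then each player's last increment is 0 or 1. By Step 1, almost surely the next actions are singletons, represented by

$$x^{t+1}\in\{y^{t-1}+1,\ y^t+1\},\qquad y^{t+1}\in\{x^{t-1},\ x^t\}.$$

Together with (4), this gives $y^t\le y^{t+1}\le x^t\le x^{t+1}\le y^t+1$, which is (4) at date $t+1$. So almost surely only singletons are ever played. An equilibrium in singletons would require both $x\equiv y+1$ and $y\equiv x\pmod 3$. Hence almost surely no equilibrium is ever played. ■

## 7. APPENDIX: PROOF OF THEOREM 5

Let the actions be $1,\dots,D$, where $D=4\rho+1$. Put $\theta_j=2^{D-j}$ and $n=\theta_1+1$.

Given a vector $v$ of action counts, rank the actions by decreasing count, breaking ties in favor of the lower-numbered action. Write $v_{(1)}\ge\dots\ge v_{(D)}$ for the sorted counts and $\tau_j(v)=\sum_{r\ge j}v_{(r)}$ for their tails. Lowering one count by one lowers exactly one sorted count by one.

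A *view* is a count vector with total $n-1$ and at least one zero entry. Its *level* is

$$\ell(v)=\max\{j:\tau_j(v)\ge\theta_j\}.$$

Since $\tau_1(v)=\theta_1$ and $\tau_D(v)=0$, we have $1\le\ell(v)<D$. Let $f(v)$ be the action ranked $\ell(v)+1$.

If $j=\ell(v)$, then $v_{(j+1)}\le\tau_{j+1}(v)\le\theta_{j+1}-1$, while $v_{(j)}=\tau_j(v)-\tau_{j+1}(v)\ge\theta_{j+1}+1$. Thus

$$v_{(j)}\ge v_{(j+1)}+2.\tag{5}$$

A *move* is a switch to $f(v)$, from a different action, by a player whose opponents' counts form the view $v$.

*Step 1: There is no cycle of moves.* Consider consecutive moves with views $v$ and $v'$, and let $j=\ell(v)$. Let $w$ count all $n$ actions in the profile between the two moves. By (5), the sorted vector of $w$ is that of $v$ with entry $j+1$ raised by one. The sorted vector of $v'$ is that of $w$ with one entry lowered by one. Hence $\tau_j(v')\ge\tau_j(v)$, and $\ell(v')\ge\ell(v)$.

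Around a cycle the level would therefore be a constant $j$. Only sorted entry $j+1$ would ever be raised, so it would have to be the entry lowered every time. By (5), $f(v)$ is the only action with count $w_{(j+1)}$. The second mover would thus be playing $f(v)$, and her view would be $v'=v$. She would have no move, a contradiction.

*Step 2: Payoffs.* By Step 1, the profiles can be given distinct integer labels $g(a)$ that increase along every move. Give every player the payoff $\pi(a)=(\rho+1)^{g(a)}$. Payoffs are distinct, so pure equilibria are strict. The maximizer of $\pi$ on an inclusive set is an equilibrium, so all minimal inclusive sets are single equilibria.

Against an opponent profile with view $v$, the action $f(v)$ pays at least $\rho+1$ times as much as any other. Let $\psi$ be supported on at most $\rho$ such profiles $y$, and let $V(y)$ be the best payoff against $y$. An action that is optimal against none of them earns at most

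$$\frac1{\rho+1}\sum_y\psi(y)V(y)\ <\ \max_y\psi(y)V(y).$$

Since payoffs are positive, the best response to the maximizing $y$ earns at least the right side. So every best response to $\psi$ equals $f(v)$ for the view $v$ of some profile in its support.

*Step 3: A profile generates at most four responses.* Let $R$ be the set of profiles that use at most $4\rho$ different actions. Take $a\in R$, with counts $w$. Each player's opponents' counts form a view $v$, obtained from $w$ by lowering some sorted entry $r$. Define

$$J=\max\{j:\tau_j(w)\ge\theta_j\},\qquad J'=\max\{j:\tau_j(w)>\theta_j\}.$$

Both exist because $\tau_1(w)=\theta_1+1$. Now $\tau_j(v)=\tau_j(w)-1$ for $j\le r$, and $\tau_j(v)=\tau_j(w)$ for $j>r$. Hence $\ell(v)=J$ if $r<J$, and $\ell(v)=J'$ otherwise.

If $\ell(v)=j$, then by (5) the same $j$ actions occupy the top $j$ ranks in $v$ and in $w$. Only one count has been lowered, so $f(v)$ has rank $j+1$ or $j+2$ in $w$. The players' best responses to $a$ therefore comprise at most four actions. None of them has rank one in $w$, although some player uses that action, so $a$ is not an equilibrium.

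*Step 4: Conclusion.* By Steps 2 and 3, if $E\subseteq R$ has at most $\rho$ elements, every profile in $\beta(E)$ uses at most $4\rho$ actions. A $\rho$-chain starting in $R$ therefore stays in $R$. Since $R$ contains no equilibrium, it meets no minimal inclusive set, and $s(G)>\rho$. ■
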